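# Population management under random observations without discounting: unique solvability of the optimality equation under a flushing condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka, Yaegashi and Tsujimura characterized the value function of a regime-switching population, harvested at Poisson observation times, as the unique viscosity solution of a discounted optimality equation. This paper extends their result to the zero discount rate and to a class of waiting times containing the gamma distributions. The undiscounted results assume irreducible regimes, non-decreasing costs, and a drift differentiable at zero. Solutions are bounded above and may diverge at zero more slowly than any power. The constants for which such a solution exists form a single point if a small population grows under the most intensive control, and a half-line otherwise. If one regime also flushes the population in a specified sense, the solution for each of these constants is continuous and unique up to an additive constant, and the normalized discounted value functions converge. Exact solutions show that the flushing condition cannot be omitted and that the undiscounted feedback rule need not be optimal.

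## 1. Introduction

### 1.1 Problem background

Nuisance algae downstream of a dam grow at low flows and are washed out by floods. A manager can inspect the river only occasionally, and each cleaning removes only a fraction of the biomass. Yoshioka et al. (2020a) modeled this situation by a regime-switching differential equation with Poisson observations of controlled intensity. Their main result (Propositions 3.2 and 3.3 there) is that, for a discount rate $\delta>0$, the value function gives the unique continuous viscosity solution of the optimality equation.

A discount rate $\delta$ sets a planning horizon of about $1/\delta$, while river maintenance continues indefinitely. It is therefore natural to ask whether the result survives at $\delta=0$. The same authors also propose gamma waiting times as a future topic.

### 1.2 Mathematical background

The comparison proof of Yoshioka et al. (2020a) ends with an inequality $(1+\delta/r)M\le M$, which is empty at $\delta=0$. There is also a structural obstacle. The zero population is absorbing, and the manager may be able to approach it without ever reaching it.

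Average cost control at Poisson times was studied by Wang (2001) for Brownian motion and by Lempa and Saarinen (2019) for diffusions with a stationary distribution. The closest general theory is that of Menaldi and Robin (2018, 2019), who treat Markov–Feller processes and renewal intervention times under ergodicity hypotheses. Palczewski and Stettner (2016) allow non-uniform ergodicity, with impulses into a compact set. Jaśkiewicz (2001) treats semi-Markov models under geometric ergodicity.

In river management, Yoshioka et al. (2020b) and Yoshioka and Tsujimura (2021) analyze long-run sediment replenishment with bounded solutions, the latter with Erlang waiting times. In those models an intervention can reset the storage to a fixed level. Here there is no reset and no ergodicity assumption on the population, and the solution can be unbounded.

Half-lines of admissible constants are known for viscous Hamilton–Jacobi equations, together with uniqueness at the end point (Kaise and Sheu, 2006; Ichihara, 2011). Arapostathis et al. (2021) study the critical constant for weakly coupled systems, and Bardi and Cesaroni (2016) connect it with Liouville properties. These works concern elliptic equations, whereas the present equation has no diffusion.

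### 1.3 Contributions of this paper

For irreducible regimes, non-decreasing costs, and a drift differentiable at zero, **Theorem 3.1** identifies all constants for which the undiscounted equation has a solution that is bounded above and of sub-polynomial growth. Under an additional flushing condition, it proves uniqueness up to an additive constant for each of them. It also proves convergence of the whole vanishing discount family. These are the main contributions. The theorem includes the case $\delta>0$ in a larger uniqueness class than before, but that part is a routine contraction argument.

Several tools are classical: the vanishing discount method (Arapostathis et al., 1993), Lyapunov functions with a regime-dependent corrector (Yin and Zhu, 2009), Doeblin's minorization, and the passage from decay of oscillation to a Liouville theorem (Moser, 1961). The main step is to apply the minorization when the population first descends to a small level, with constants independent of that level. Uniqueness then follows without recurrence of the controlled population.

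### 1.4 Organization of this paper

Section 2 sets up the model. Section 3 states the theorem, gives two exact solutions, and proves the theorem. Section 4 concludes. **Appendix A** proves three estimates, and **Appendix B** connects the integral and viscosity formulations.

## 2. Mathematical model

### 2.1 System dynamics and control

The flow regime $\alpha$ is a Markov chain on a finite set $J$ with switching rates $w_{i,j}$. The unharvested population follows $\mathrm d\bar X_t=f(\alpha_t,\bar X_t)\,\mathrm dt$. Each $f(i,\cdot)$ is Lipschitz continuous on $[0,1]$ with constant $L>0$, and $f(i,0)=0\ge f(i,1)$. For each path of $\alpha$, the value $\bar X_t$ is continuous and strictly increasing in the initial value $x$, and
$$|\log(\bar X_t/x)|\le Lt\qquad(x>0).\tag{1}$$
Write $\bar\xi_t=(\alpha_t,\bar X_t)$ and $E=J\times(0,1]$.

There is a finite set $\Lambda$ of observation schemes. Under scheme $r$, the waiting time $\sigma$ has a continuous positive density on $(0,\infty)$ and mean $m_r$. We assume that, for some $\kappa>0$ and $B\ge1$,
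$$\mathbb E_r\big[e^{\kappa(\sigma-t)}\mid\sigma>t\big]\le B\qquad(t\ge0,\ r\in\Lambda).\tag{2}$$
Gamma distributions satisfy (2), since their hazard rates have positive limits. In the *Poisson case*, $\Lambda\subset(0,\infty)$ and $\sigma$ is exponential with rate $r$.

The harvesting rates form a finite set $Z\subset[0,1)$ with $0\in Z$ and $\bar z=\max Z>0$. Put
$$b=-\log(1-\bar z),\qquad \underline m=\min_r m_r,\qquad \overline m=\max_r m_r,\qquad\varepsilon_0=\kappa/L .$$

At $\tau_0=0$ the state is $\xi_0=(\alpha_0,y_0)$ and a scheme $r_0$ is chosen. Given the past and the whole path of $\alpha$, the time $\tau_{k+1}-\tau_k$ has the law of scheme $r_k$. At $\tau_k$, $k\ge1$, the manager observes $\zeta_k=(\alpha_{\tau_k},X_{\tau_k})$ and chooses $(z_k,r_k)\in Z\times\Lambda$ using the observations so far. The state becomes
$$\xi_k=(\alpha_{\tau_k},y_k),\qquad y_k=X_{\tau_k+}=(1-z_k)X_{\tau_k}.$$
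Between observations, $X$ follows the unharvested dynamics. Both $E$ and $J\times(0,1)$ are invariant. We write $\mathcal G_k$ for the full history up to $\tau_k$, including the unobserved part.

### 2.2 Performance index

Let $h$ and $K(i,\cdot,z)\ge0$ be continuous on $[0,1]$, with $K(i,x,0)=0$, and let $d\ge0$. The cumulative cost is
$$S_t=\int_0^th(X_s)\,\mathrm ds+\sum_{k\ge1,\ \tau_k\le t}\big(d+K(\zeta_k,z_k)\big).$$
The discounted value function and the average cost of a control $u$ are
$$\Phi_\delta(\xi)=\inf_u\mathbb E^\xi\int_0^\infty e^{-\delta t}\,\mathrm dS_t,\qquad \phi(\xi;u)=\limsup_{t\to\infty}\frac{\mathbb E^\xi S_t}{t}.$$

### 2.3 Optimality equation

Set $\mathcal M\Phi(i,x)=\min_{z\in Z}\{\Phi(i,(1-z)x)+d+K(i,x,z)\}$. For $\delta\ge0$ and $\rho\in\mathbb R$, the optimality equation $\mathrm{OE}(\delta,\rho)$ is
$$\Psi(\xi,r)=\mathbb E_r^\xi\Big[\int_0^\sigma e^{-\delta t}\big(h(\bar X_t)-\rho\big)\mathrm dt+e^{-\delta\sigma}\mathcal M\Phi(\bar\xi_\sigma)\Big],\qquad\Phi=\min_{r\in\Lambda}\Psi(\cdot,r).\tag{3}$$

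***Definition 2.1***

*A solution is a Borel function $\Phi:E\to\mathbb R$ that is bounded above, is bounded on $J\times[a,1]$ for every $a>0$, and satisfies (3). It is tempered if $\sup_E x^\varepsilon|\Phi(i,x)|<\infty$ for every $\varepsilon>0$.*

In the Poisson case, with $\Psi_i=\Psi(i,x,r)$ and $\Phi=\min_r\Psi$, the differential form of (3) is
$$\rho+\delta\Psi_i-f(i,x)\frac{\partial\Psi_i}{\partial x}+\sum_{j\ne i}w_{i,j}(\Psi_i-\Psi_j)-h(x)+r\big(\Psi_i-\mathcal M\Phi(i,x)\big)=0.\tag{4}$$
For $\delta>0$ and $\rho=0$ this is the system (42)–(43) of Yoshioka et al. (2020a). A continuous $\Psi$ is a *viscosity solution* if the following holds for all $i$, $r$ and $\psi\in C^1$. At each local maximum (minimum) of $\Psi(i,\cdot,r)-\psi$ relative to $(0,1]$, the left-hand side of (4), with $\psi'$ in place of $\partial\Psi_i/\partial x$, is non-positive (non-negative).

***Proposition 2.1***

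*In the Poisson case, a continuous $\Psi:E\times\Lambda\to\mathbb R$ that is bounded above is a viscosity solution of (4) if and only if it satisfies (3).*

The proof is in **Appendix B**.

The *feedback control* of a solution takes $r_k$ minimizing $\Psi(\xi_k,\cdot)$ and $z_k$ attaining $\mathcal M\Phi(\zeta_k)$, with ties broken in a fixed order. If $\delta=0$, then by (3) the sequence
$$S_{\tau_k}-\rho\tau_k+\Phi(\xi_k)\tag{5}$$
is a $(\mathcal G_k)$-submartingale under every control and a martingale under the feedback control.

## 3. Mathematical analysis of the optimality equation

The undiscounted results use the following conditions.

**(A1)** The chain $\alpha$ is irreducible, with stationary distribution $\pi$, and each $f(i,\cdot)$ has a derivative $\gamma_i$ at $0$.

**(A2)** The functions $h$ and $K$ are non-decreasing in $x$.

**(A3)** (Flushing) There is a regime $i_0$ with $\gamma_{i_0}<0$ for which one of the following holds:

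- (i) $f(i_0,x)<0$ for all $x\in(0,1]$.
- (ii) There are $0<x_1<x_2<1$ such that $f(i_0,\cdot)<0$ on $(0,x_2]$, $\max_if(i,x_1)\le0$, and $h(x_1)<h(x_2)$.

The *intensive control* always uses $\bar z$ and one fixed scheme of mean $\underline m$. Under it, the growth rate of the dynamics linearized at $0$ is
$$\Gamma=\gamma-b/\underline m,\qquad\text{where }\gamma=\sum_i\pi_i\gamma_i .$$

***Theorem 3.1***

*(a) For $\delta>0$, the function $\Phi_\delta$ is continuous on $J\times[0,1]$ and is the only tempered solution of $\mathrm{OE}(\delta,0)$.*

*(b) Assume (A1) and (A2). There is a constant $\rho^\ast$ such that*
$$\rho^\ast=\lim_{\delta\downarrow0}\delta\Phi_\delta(\xi)=\inf_u\phi(\xi;u)\qquad(\xi\in E).$$
*For $\rho>\rho^\ast$, the equation $\mathrm{OE}(0,\rho)$ has no solution. The set of $\rho$ for which it has a tempered solution is*
$$\{\rho^\ast\}\ \text{ if }\Gamma>0,\qquad(-\infty,\rho^\ast]\ \text{ if }\Gamma\le0.\tag{6}$$
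*If $\Gamma>0$, the feedback control of any tempered solution has average cost $\rho^\ast$.*

*(c) Assume (A1)–(A3). For each $\rho$ in (6), the tempered solution is unique up to an additive constant, and it is continuous and non-decreasing in $x$. Let $\Phi^\ast$ be the one with $\rho=\rho^\ast$ and $\max\Phi^\ast=0$. Every non-decreasing solution of $\mathrm{OE}(0,\rho^\ast)$, with no growth condition imposed at $0$, equals $\Phi^\ast$ plus a constant. Moreover, with $\Psi_\delta$ and $\Psi^\ast$ given by (3),*
$$\Phi_\delta-\max\Phi_\delta\to\Phi^\ast,\qquad\Psi_\delta-\max\Phi_\delta\to\Psi^\ast$$
*locally uniformly on $E$ as $\delta\downarrow0$.*

In the Poisson case, Proposition 2.1 turns (a) and (c) into existence and uniqueness statements for viscosity solutions. A continuous viscosity solution on $J\times[0,1]$ is tempered on $E$, so (a) contains the uniqueness statement of Yoshioka et al. (2020a).

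***Remark 1***

The drift (1) of Yoshioka et al. (2020a) has $\gamma_i=-\eta Q_i<0$ for all $i$. It therefore satisfies (A3)(ii), with small $x_1$ and $x_2$, whenever $h$ is strictly increasing. Their logistic drift (73) satisfies (A3)(i) whenever $\eta\max_iQ_i>\mu$, which holds for their parameter values. The costs in their application satisfy (A2). Irreducibility is an additional assumption.

### 3.1 Exact solutions

Both examples are Poisson cases with one observation rate, $Z=\{0,\frac12\}$, $h(x)=x^2$, and a constant harvesting cost $K$. They use the theorem but are not used in its proof.

**An unbounded solution whose feedback control is not optimal.** Let $J=\{0,1\}$, $w_{0,1}=w_{1,0}=1$, $r=\frac12$, $K=\frac18\log2$, and
$$f(0,x)=x\big(\tfrac78-x\big),\qquad f(1,x)=-x\big(\tfrac14+2x\big).$$
Then (A1)–(A3) hold, $\gamma=\frac5{16}$, and $\Gamma=\frac5{16}-\frac12\log2<0$. Substitution shows that
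$$\Phi(0,x)=\tfrac18\log x+x+\tfrac9{128},\qquad\Phi(1,x)=\tfrac18\log x+\tfrac x2$$
solves (4) with $\delta=0$ and $\rho=\frac5{128}+\frac d2$. Harvesting is the strict minimizer in $\mathcal M\Phi$ everywhere.

By Theorem 3.1(b), $\rho\le\rho^\ast$. Conversely, harvest along a deterministic set of observation indices of density $\beta\in(\gamma/(rb),1)$. Then $\limsup_t t^{-1}\log X_t\le\gamma-\beta rb<0$ almost surely, so the average cost is $r(d+\beta K)$. Letting $\beta\downarrow\gamma/(rb)$ gives $\rho^\ast=\rho$.

Thus $\Phi^\ast$ is unbounded. Its feedback control drives the population to zero at the average cost $\frac d2+\frac1{16}\log2>\rho^\ast$.

**Non-uniqueness without flushing.** Take one regime, $f(x)=\min\{x,1-x\}$, $r=2$, $K=2\log2-\frac12$, and $\rho=1+2d$. With $G(x)=\Phi(x)-\Phi(x/2)$, equation (4) for $\delta=0$ reads
$$f\Phi'+x^2-2(G-K)^+=1.\tag{7}$$
On $(0,\frac12]$ put
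$$\Phi_1=\log x-\tfrac{x^2}2,\qquad\Phi_2=2\log x-\tfrac x2-2x^2,$$
and continue both to $[\frac12,1]$ with derivative $1+x$. They are increasing, tempered and $C^1$.

On $(0,\frac12]$ we have $G_1=\log2-\frac38x^2<K$ and $G_2-K=\frac12-\frac x4-\frac32x^2\ge0$, and (7) follows by substitution. On $[\frac12,1]$ each $G_n$ is convex, with $G_n(\frac12)\le K$ and $G_n(1)=\frac78<K$. Hence $G_n\le K$ there, and (7) holds again.

We have $\rho\le\rho^\ast\le h(1)+2d=\rho$, the second inequality being obtained by never harvesting. Since $\Phi_1-\Phi_2$ is not constant, (A3) cannot be omitted from Theorem 3.1(c).

### 3.2 Discounted problem

Below, $c$ and $C$ denote positive constants that depend only on the model and may change from line to line. Subscripts indicate further dependence.

**(Proof of Theorem 3.1(a))**

Let $\mathcal T\Phi$ be the minimum over $r$ of the expectation in (3) with $\rho=0$. This is a contraction of $C(J\times[0,1])$ with factor $\max_r\mathbb E_re^{-\delta\sigma}<1$. For its fixed point $\Phi$, the sequence
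$$\int_{[0,\tau_k]}e^{-\delta t}\mathrm dS_t+e^{-\delta\tau_k}\Phi(\xi_k)$$
is a submartingale under every control and a martingale under the feedback control. Letting $k\to\infty$ gives $\Phi=\Phi_\delta$.

By (1), in the norm $\sup_Ex^\varepsilon|\cdot|$ the map $\mathcal T$ has Lipschitz constant at most $e^{\varepsilon b}\max_r\mathbb E_re^{(\varepsilon L-\delta)\sigma}$. This is less than $1$ for small $\varepsilon$, which proves uniqueness. □

Under (A2), $\mathcal T$ preserves monotonicity, so $\Phi_\delta$ and $\Psi_\delta$ are non-decreasing in $x$. Since $1-e^{-\delta\sigma}\ge\delta(1-e^{-\sigma})$ for $\delta\le1$, the contraction estimate also gives
$$\delta\|\Phi_\delta\|_\infty\le C\qquad(0<\delta\le1).\tag{8}$$

### 3.3 Existence without discounting

For $t>0$ and $0<a\le y_0$, define
$$n_t=\min\{k:\tau_k\ge t\},\qquad\theta_a=\inf\{s\ge0:X_{s+}\le a\},\qquad T_a=\min\{k:\tau_k\ge\theta_a\}.$$
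Note that $y_k>a$ for $k<T_a$. Let $P$ be the transition kernel of $(\xi_k)$ under the intensive control. Under (A1), choose $\chi_i\le0$ with $\sum_jw_{i,j}(\chi_j-\chi_i)=\gamma-\gamma_i$, and put
$$Y(i,x)=-\log x-\chi_i\ge0.$$
The next three lemmas are proved in **Appendix A**.

***Lemma 1***

*Under every control, $\mathbb E\tau_{n_t}\le t+C$, $\mathbb En_t\le C(1+t)$, and*
$$\mathbb E\big[e^{\varepsilon_0|\log(y_{T_a}/a)|};\,T_a<\infty\big]\le Be^{\varepsilon_0b}.\tag{9}$$

Fix $R$ with $Be^{\varepsilon_0(b-R)}\le\frac12$. Whenever $T_a<\infty$ almost surely, (9) gives
$$\mathbb P\big(|\log(y_{T_a}/a)|\le R\big)\ge\tfrac12.\tag{10}$$
Lemma 1 also shows that $\mathbb E|S_{\tau_{n_t}}-S_t|\le C$ and that $\max_{k\le n_t}|S_{\tau_k}|$ is integrable. We use these two facts whenever we stop at $n_t\wedge n$ and let $n\to\infty$.

***Lemma 2***

*Assume (A1).*

*(a) If $\Gamma>0$, there are $x_\ast\in(0,1)$ and $\varepsilon_1\in(0,\varepsilon_0]$ such that, with $V=e^{\varepsilon_1Y}$, every control satisfies*
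$$\mathbb E[Y(\xi_{k+1})\mid\mathcal G_k]\le Y(\xi_k)-c,\qquad\mathbb E[V(\xi_{k+1})\mid\mathcal G_k]\le V(\xi_k)\qquad\text{on }\{y_k\le x_\ast\},$$
*and $\mathbb E[V(\xi_{k+1})\mid\mathcal G_k]\le C$ on $\{y_k>x_\ast\}$. In particular, $T'=\min\{k:y_k>x_\ast\}$ satisfies $\mathbb ET'\le Y(\xi_0)/c$.*

*(b) If $\Gamma\le0$, then under the intensive control $\mathbb ET_a\le C_\varepsilon a^{-\varepsilon}$ for every $\varepsilon>0$.*

***Lemma 3***

*Assume (A1). Let $U:E\to[0,\infty)$ be non-increasing in $x$, with $\min_iU(i,1)=0$ and $PU\le U+C_0$. Then*
$$\max_jU(j,e^{-b/2}x)\le C\big(\min_iU(i,x)+C_0\big)\qquad(0<x\le1),\tag{11}$$
*and $U\le C_aC_0$ on $J\times[a,1]$. If $\Gamma\le0$, then $U(i,x)\le C_\varepsilon C_0x^{-\varepsilon}$ for every $\varepsilon>0$. The constants $C$, $C_a$ and $C_\varepsilon$ depend neither on $U$ nor on the costs.*

If $\Phi$ is a non-decreasing solution of $\mathrm{OE}(0,\rho)$, then by (3) Lemma 3 applies to $U=\max\Phi-\Phi$ with
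$$C_0=\underline m(\max h-\rho)^++d+\max K.\tag{12}$$

***Proposition 3.1***

*Assume (A1) and (A2). The constant $\rho^\ast$ of Theorem 3.1(b) exists. Every sequence $\delta\downarrow0$ has a subsequence along which $\Phi_\delta-\max\Phi_\delta$ converges pointwise on $E$ to a non-decreasing tempered solution of $\mathrm{OE}(0,\rho^\ast)$ with maximum $0$.*

**(Proof of Proposition 3.1)**

Let $\delta\le1$, $\rho_\delta=\delta\max\Phi_\delta$ and $U_\delta=\max\Phi_\delta-\Phi_\delta$. Then $-U_\delta$ solves $\mathrm{OE}(\delta,\rho_\delta)$. By (8), $\rho_\delta$ is bounded, and replacing $e^{-\delta\sigma}$ by $1$ in this equation causes a bounded error. Hence there is $C_0$, independent of $\delta$, such that $PU_\delta\le U_\delta+C_0$ and such that $U_\delta(\xi_k)+C_0k$ is a submartingale under the feedback control of $\Phi_\delta$.

If $\Gamma\le0$, we apply Lemma 3 directly. If $\Gamma>0$, stopping at $T'$ gives $U_\delta(\xi_0)\le\sup_{x>x_\ast}U_\delta+C_0\mathbb ET'$, and Lemmas 2(a) and 3 bound the two terms. In this way,
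$$U_\delta(i,x)\le\begin{cases}C(1+|\log x|)&(\Gamma>0),\\ C_\varepsilon x^{-\varepsilon}\ \text{ for all }\varepsilon>0&(\Gamma\le0).\end{cases}\tag{13}$$

Next, we have
$$(1-e^{-\delta\sigma})\Phi_\delta\le\rho_\delta\int_0^\sigma e^{-\delta t}\mathrm dt\le\rho_\delta\sigma+C\delta\sigma^2 .$$
Removing the discount from the cost of one observation interval changes its mean by at most $C\delta$. Therefore
$$S_{\tau_k}-(\rho_\delta+C\delta)\tau_k+\Phi_\delta(\xi_k)$$
is a supermartingale under the feedback control of $\Phi_\delta$. Stopping at $n_t$ shows that this control has average cost at most $\rho_\delta+C\delta$.

Conversely, every control satisfies $\delta\Phi_\delta(\xi)\le\delta^2\int_0^\infty e^{-\delta t}\,\mathbb ES_t\,\mathrm dt$, so $\limsup_{\delta\downarrow0}\delta\Phi_\delta(\xi)\le\phi(\xi;u)$. By (13), $\rho_\delta-\delta\Phi_\delta(\xi)\to0$. Hence
$$\limsup_{\delta\downarrow0}\rho_\delta\le\inf_u\phi(\xi;u)\le\liminf_{\delta\downarrow0}\rho_\delta ,$$
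which proves that $\rho^\ast$ exists.

Helly's selection theorem and (13) give a subsequence of $U_\delta$ converging at every point of $E$. By (1), (2) and (13), dominated convergence applies in $\mathrm{OE}(\delta,\rho_\delta)$, and the limit has the stated properties. □

**(Proof of Theorem 3.1(b))**

Let $\Phi$ solve $\mathrm{OE}(0,\rho)$. Stop (5) at $n_t\wedge n$, bound the terminal value of $\Phi$ by $\sup\Phi$, and let $n\to\infty$. This shows that $\mathbb ES_t-\rho t$ is bounded below in $t$ under every control. Hence $\rho\le\rho^\ast$. Proposition 3.1 provides a tempered solution for $\rho=\rho^\ast$.

***Case 1:*** $\Gamma>0$

Let $\Phi$ be a tempered solution and use its feedback control. For every $\eta>0$ we have $|\Phi|\le C_\eta+\eta V$, where $C_\eta$ may depend on $\Phi$. Lemmas 1 and 2(a) give $\mathbb EV(\xi_{n_t\wedge n})\le V(\xi_0)+C(1+t)$. Since (5) is a martingale, the average cost is at most $\rho+C\eta$. Letting $\eta\downarrow0$ shows that $\rho=\rho^\ast$ and that the control is optimal.

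***Case 2:*** $\Gamma\le0$

Fix $\rho<\rho^\ast$. For $n\ge1$ and $s\ge0$, replace $h$ by
$$h_{n,s}(x)=h(x)-s(1-nx)^+,$$
which still satisfies (A2). Let $\rho^\ast(n,s)$ and $\Phi_{n,s}$ be the constant and a solution given by Proposition 3.1. As an optimal average cost, $\rho^\ast(n,s)$ is $1$-Lipschitz in $s$, and $\rho^\ast(n,0)>\rho$.

Suppose that $\rho^\ast(n,s)\ge\rho$. Since $h_{n,s}\le h$, (12) and Lemma 3 give
$$-C_{\varepsilon,\rho}\,x^{-\varepsilon}\le\Phi_{n,s}(i,x)\le0,\tag{14}$$
uniformly in $n$ and $s$. Starting from $x=e^{-L}/(2n)$, we have $1-n\bar X_t\ge\frac12$ for $t\le1$. Taking $z=0$ in (3) therefore gives, at this point,
$$\Phi_{n,s}(i,x)\le C_\rho-\tfrac s2\,\mathbb E_r[\sigma\wedge1].$$
Together with (14), this yields $s\le C_{\varepsilon,\rho}n^\varepsilon$.

Hence $\rho^\ast(n,s)<\rho$ for large $s$. By continuity there is $s_n$ with $\rho^\ast(n,s_n)=\rho$, and $s_n\le C_{\varepsilon,\rho}n^\varepsilon$ for every $\varepsilon>0$. For fixed $(i,x)$, the perturbation in (3) satisfies
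$$s_n\,\mathbb E_r\int_0^\sigma(1-n\bar X_t)^+\mathrm dt\le s_n(nx)^{-\varepsilon_0}\,\mathbb E_r\int_0^\sigma e^{\kappa t}\mathrm dt\longrightarrow0 .$$
By (14), Helly's theorem and dominated convergence, a subsequence of $\Phi_{n,s_n}$ converges to a non-decreasing tempered solution of $\mathrm{OE}(0,\rho)$ for the original $h$. □

### 3.4 Uniqueness without discounting

Conditions (A1)–(A3) hold throughout this sub-section. We first show that under a feedback control the population descends to every positive level.

***Proposition 3.2***

*Let $\rho\le\rho^\ast$ and let $\Phi$ be a tempered solution of $\mathrm{OE}(0,\rho)$. Under its feedback control, $T_a<\infty$ almost surely for all $0<a\le y_0$.*

**(Proof of Proposition 3.2)**

Let $p(\xi,r)$ be the probability that $\bar X$ reaches $(0,a]$ before $\sigma$. On $\{T_a>k\}$ we have $\mathbb P(T_a=k+1\mid\mathcal G_k)\ge p(\xi_k,r_k)$, so
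$$\mathbb E\sum_{k<T_a}p(\xi_k,r_k)\le1.\tag{15}$$
Under (A3)(i), a sufficiently long stay in regime $i_0$ brings any population below $a$, and $\sigma$ has unbounded support. Thus $\inf p>0$, and (15) gives $\mathbb ET_a<\infty$.

Assume (A3)(ii). Starting from $x_1$ and never harvesting keeps $X\le x_1$. Using the slowest scheme, we obtain
$$\rho\le\rho^\ast\le h(x_1)+d/\overline m.\tag{16}$$
Put $g_0=h(x_2)-h(x_1)>0$ and $\omega=\max h-\min h$. Choose $t_0$ with $\omega\,\mathbb E_r(\sigma-t_0)^+\le g_0m_r/2$ for all $r$. Let $q(\xi)$ be the probability that $\bar X$ visits $(0,x_2]$ by time $t_0$.

By continuity, $f(i_0,\cdot)<0$ on an interval slightly larger than $(0,x_2]$. After a visit to $(0,x_2]$, with probability bounded below, the chain enters $i_0$ before the population can leave this larger interval and stays there long enough to bring the population to $a$. This happens within a deterministic time, which $\sigma$ exceeds with positive probability. Hence $q(\xi)\le C_ap(\xi,r)$.

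By (16), $K\ge0$ and the independence of $\sigma$ and $\alpha$,
$$\begin{aligned}\mathbb E^\xi[S_{\tau_1}-\rho\tau_1]&\ge\mathbb E_r^\xi\int_0^\sigma\big(h(\bar X_t)-h(x_1)\big)\mathrm dt\\&\ge g_0m_r-\omega\big(q(\xi)m_r+\mathbb E_r(\sigma-t_0)^+\big)\ \ge\ c-C_ap(\xi,r).\end{aligned}$$
Summing over the steps and using (5) and (15),
$$c\,\mathbb E[T_a\wedge n]\le C_a+\Phi(\xi_0)-\mathbb E\Phi(\xi_{T_a\wedge n}).$$
The right-hand side is bounded in $n$ by (9) and temperedness. □

***Proposition 3.3***

*Let $\rho\le\rho^\ast$. Any two tempered solutions of $\mathrm{OE}(0,\rho)$ differ by a constant. The same holds if the equation is posed on $J\times(0,1)$ instead of $E$.*

**(Proof of Proposition 3.3)**

Let $\Phi$ and $\tilde\Phi$ be two such solutions. Put $v=\Phi-\tilde\Phi$ and $g=\mathcal M\Phi-\mathcal M\tilde\Phi$, and let $O(a)$ be the oscillation of $v$ on $\{x\ge a\}$. The value $g(j,y)$ lies between the minimum and the maximum of $v(j,(1-z)y)$ over $z\in Z$. Therefore
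$$g(j,y)-g(j',y')\le O\big(e^{-b}\min\{y,y'\}\big).\tag{17}$$
Choose $a_0,c_0>0$ such that $a_0e^{R+L}<1$ and $f(i_0,x)\le-c_0x$ for $x\le a_0e^{R+L}$. Fix $a\le a_0$ and two states $\xi,\xi'$ with populations at least $a$.

*Step 1: moving both states to the level $a$.* Start at $\xi$ and use the feedback control of $\tilde\Phi$. By (5), $v(\xi_k)$ is a submartingale. Proposition 3.2 and (9) allow us to stop it at $T_a$. Moreover,
$$v(\xi_k)\le\Psi(\xi_k,r_k)-\tilde\Psi(\xi_k,r_k)=\mathbb E[g(\zeta_{k+1})\mid\mathcal G_k].$$
Hence $v(\xi)\le\int g\,\mathrm d\mu$, where $\mu$ is the law of $\zeta_{T_a+1}$. Starting at $\xi'$ and using the feedback control of $\Phi$ gives, in the same way, $v(\xi')\ge\int g\,\mathrm d\mu'$ for the corresponding law $\mu'$. By (1), (2) and (9),
$$\int(a/y)^{\varepsilon_0}\,\mathrm d\mu\le B^2e^{\varepsilon_0b},\tag{18}$$
and the same bound holds for $\mu'$.

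*Step 2: a common part of $\mu$ and $\mu'$.* Let $\nu_a$ be the law of $(i_0,ae^{-s})$, where $s$ is uniform on $I=[R+L,R+L+1]$. Start the unharvested process from any $(j,y)$ with $|\log(y/a)|\le R$, and put $t_1=1+(2R+2L+1)/c_0$.

By irreducibility, the event that $\alpha_t=i_0$ throughout $[1,t_1]$ has probability bounded below. On this event, $s(t)=\log(a/\bar X_t)$ satisfies $|s(1)|\le R+L$ and $c_0\le s'(t)\le L$ on $[1,t_1]$, so it crosses all of $I$. The time $\sigma$ is independent of $\alpha$, and its density is bounded below on $[1,t_1]$ for every scheme. By a change of variables, the law of $\bar\xi_\sigma$ dominates $2\eta\nu_a$, where $\eta\in(0,\frac12]$ is independent of $a,j,y$ and $r$. By (10), we can write
$$\mu=\eta\nu_a+(1-\eta)\mu_1,\qquad\mu'=\eta\nu_a+(1-\eta)\mu_1',$$
with probability measures $\mu_1\le2\mu$ and $\mu_1'\le2\mu'$.

*Step 3: decay of oscillation.* For $0<\varepsilon\le\varepsilon_0$, let $A=\sup_{a\le a_0}a^\varepsilon O(a)$, which is finite by temperedness. Put $\Theta=e^b\max\{1,a/y,a/y'\}$. By (18),
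$$\iint\Theta^{\varepsilon_0}\,\mathrm d\mu_1\,\mathrm d\mu_1'\le C_1,$$
with $C_1$ independent of $a,\varepsilon,\xi$ and $\xi'$. The common part $\eta\nu_a$ cancels in $\int g\,\mathrm d\mu-\int g\,\mathrm d\mu'$. By (17) and Jensen's inequality,
$$v(\xi)-v(\xi')\le(1-\eta)\iint O(a/\Theta)\,\mathrm d\mu_1\,\mathrm d\mu_1'\le(1-\eta)\,C_1^{\varepsilon/\varepsilon_0}A\,a^{-\varepsilon}.$$
Taking suprema over $\xi,\xi'$ and $a$ gives
$$A\le(1-\eta)\,C_1^{\varepsilon/\varepsilon_0}A .$$
For small $\varepsilon$ the factor is less than $1$. Hence $A=0$ and $v$ is constant.

This proof and that of Proposition 3.2 evaluate the solutions only at states reachable from the initial state. They therefore apply unchanged on the invariant set $J\times(0,1)$. □

**(Proof of Theorem 3.1(c))**

*Uniqueness and continuity.* For each $\rho$ in (6), Section 3.3 produced a non-decreasing tempered solution $\Phi$, and Proposition 3.3 gives its uniqueness.

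Let $\Phi^-$ and $\Phi^+$ be its left and right limits in $x$, defined on $E$ and on $J\times(0,1)$, respectively. Since $\bar X_\sigma$ is continuous and strictly increasing in $x$, dominated convergence in (3) shows that both are tempered solutions. They agree with $\Phi$ outside a countable set, so by Proposition 3.3 they agree with it everywhere. Hence $\Phi$ is continuous, and so is $\Psi$ by (3).

*Convergence.* Every limit in Proposition 3.1 equals $\Phi^\ast$. Thus the whole family $\Phi_\delta-\max\Phi_\delta$ converges pointwise. By (3) and (13), so does $\Psi_\delta-\max\Phi_\delta$. Monotone functions that converge pointwise to a continuous limit converge uniformly on compact intervals.

*Non-decreasing solutions.* Let $\Phi$ be any non-decreasing solution of $\mathrm{OE}(0,\rho^\ast)$. It suffices to show that it is tempered. If $\Gamma\le0$, this follows from (12) and Lemma 3.

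Let $\Gamma>0$ and put $v=\Phi-\Phi^\ast$. Under the feedback control of $\Phi^\ast$, the sequence $v(\xi_k)$ is a submartingale. Since $\Phi$ is bounded above, (13) gives $v\le C_\eta+\eta V$ for every $\eta>0$; from here on the constants may depend on $\Phi$. By Lemma 2(a), stopping at $T'\wedge n$ yields
$$v(\xi_0)\le\sup_{x>x_\ast}|v|+C_\eta\,\mathbb P(T'>n)+\eta V(\xi_0).$$
Letting $n\to\infty$ and then $\eta\downarrow0$ shows that $\bar v=\sup v$ is finite.

Now $\bar v-v(\xi_k)$ is a non-negative supermartingale. Start it at population $1$. Proposition 3.2 and Fatou's lemma give $\mathbb E[\bar v-v(\xi_{T_a})]\le C$ for all $a$. By (10), there is a state $(j,y)$ with $|\log(y/a)|\le R$ and $v(j,y)\ge-C$. Taking $a=e^{-R}x$ and using monotonicity and (13), we get
$$\max_j\Phi(j,x)\ge-C(1+|\log x|).$$
By (11), a bound of the same form holds in every regime, so $\Phi$ is tempered. □

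## 4. Conclusions

Under (A1)–(A3), unique solvability of the optimality equation persists at the zero discount rate, up to an additive constant and within the tempered class. This holds for all the waiting times of Section 2.1, including gamma distributions. The sign of $\Gamma$ decides whether the equation also determines the average cost. When $\Gamma\le0$, a computation must select the largest admissible constant, and the resulting feedback control need not be optimal. The discounted feedback controls remain nearly optimal for small $\delta$, by the proof of Proposition 3.1.

No rate of convergence in $\delta$ has been obtained. Without (A3) uniqueness can fail, and this paper does not decide whether the normalized discounted value functions still converge in that case.

## Appendix A: A priori estimates

**(Proof of Lemma 1)**

Let $\theta$ be either $t$ or $\theta_a$, and let $N$ be the corresponding index $n_t$ or $T_a$. Condition on $\mathcal G_k$ and on the whole path of $\alpha$. On $\{\theta>\tau_k\}$, these determine the time $\tau_k+s$, with $s\le\infty$, at which $\theta$ would occur if no further observation were made.

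With $\sigma=\tau_{k+1}-\tau_k$, the event $\{\tau_k<\theta<\tau_{k+1}\}$ is then $\{\sigma>s\}$, and on it $\tau_N-\theta=\sigma-s$. If $\theta$ is an observation time, then $\tau_N=\theta$. Applying (2) and summing over $k$ gives
$$\mathbb E\big[e^{\kappa(\tau_N-\theta)};N<\infty\big]\le B .$$
This yields $\mathbb E\tau_{n_t}\le t+C$. The bound on $\mathbb En_t$ follows from $\underline m\,\mathbb E[n_t\wedge n]\le\mathbb E\tau_{n_t\wedge n}$.

Finally, either $X_{\theta_a}=a$, or the level $a$ is crossed by a harvest at $\theta_a=\tau_{T_a}$. In both cases $|\log(y_{T_a}/a)|\le b+L(\tau_{T_a}-\theta_a)$, which proves (9). □

**(Proof of Lemma 2)**

For $\xi_0=(i,x)$ put $\Delta=b+Y(\bar\xi_\sigma)-Y(\xi_0)$. Then $Y(\xi_1)-Y(\xi_0)\le\Delta$, with equality if $z_1=\bar z$, and $|\Delta|\le C+L\sigma$. By (1), as $x\downarrow0$,
$$\Delta\to\Delta_0=b-\int_0^\sigma\gamma_{\alpha_t}\mathrm dt-\chi_{\alpha_\sigma}+\chi_i\qquad\text{almost surely}.$$
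Dynkin's formula for $\alpha$ gives $\mathbb E_r\Delta_0=b-\gamma m_r$.

(a) Here $b-\gamma m_r\le-\Gamma\underline m<0$ for all $r$. By dominated convergence, there is $x_\ast$ such that $\mathbb E_r\Delta\le-c$ for all $i$, $r$ and $x\le x_\ast$. For such $x$ and $\varepsilon\le\varepsilon_0/2$, the inequality $e^s\le1+s+s^2e^{|s|}$ gives
$$\mathbb E_re^{\varepsilon\Delta}\le1-c\varepsilon+C\varepsilon^2,$$
which is at most $1$ for a small $\varepsilon=\varepsilon_1$. For $x>x_\ast$, use the boundedness of $V$ there and $|\Delta|\le C+L\sigma$. The bound on $\mathbb ET'$ follows by optional stopping, since $Y\ge0$.

(b) It suffices to take $\varepsilon\le\varepsilon_0$. Under the intensive control, $\mathbb E\Delta_0=-\Gamma\underline m\ge0$. Also, $\Delta_0>0$ with positive probability, namely when $\sigma$ is small and no switch occurs. Since $e^s>1+s$ for $s\ne0$, we get $\mathbb Ee^{\varepsilon\Delta_0}>1$. By dominated convergence, $W=e^{\varepsilon Y}\ge1$ satisfies $PW\ge W+c$ on $\{W\ge W_0\}$ for a large constant $W_0$. Here $c$ may depend on $\varepsilon$.

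Put $F=(W-W_0)^+$. Then $PF\ge F$ everywhere and $PF\ge F+c$ on $\{W\ge W_0\}$. On the event $\{\tau_n\le1\}$, which has positive probability, $y_n\le e^{L-nb}$ for every initial state. Hence $\inf_EP^nF>0$ for some $n$.

Since $P^kF$ is non-decreasing in $k$ and $F=0$ on $\{W<W_0\}$, it follows that $P^nF\ge F+c$ on all of $E$. The function $H=\sum_{k=0}^{n-1}P^kF$ therefore satisfies
$$PH\ge H+c,\qquad0\le H\le C_\varepsilon x^{-\varepsilon}.$$
Optional stopping and (9) give $c\,\mathbb E[T_a\wedge k]\le\mathbb EH(\xi_{T_a\wedge k})\le C_\varepsilon a^{-\varepsilon}$ for all $k$. □

**(Proof of Lemma 3)**

Start at $(i,x)$ under the intensive control. The event $\{\sigma\le b/(2L),\ \alpha_\sigma=j\}$ has probability at least some $p>0$, independent of $i,j,x$. On it, $y_1\le e^{-b/2}x$. Hence
$$pU(j,e^{-b/2}x)\le PU(i,x)\le U(i,x)+C_0,$$
which is (11). Iterating from $x=1$ and using monotonicity gives the local bound.

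Let $\Gamma\le0$. Start at a state $(i,1)$ where $U=0$, and take $a=e^{-R}x$. The sequence $U(\xi_k)-C_0k$ is a supermartingale. By (10), Fatou's lemma and Lemma 2(b),
$$\tfrac12\min_jU(j,x)\le\mathbb EU(\xi_{T_a})\le C_0\,\mathbb ET_a\le C_\varepsilon C_0x^{-\varepsilon}.$$
Monotonicity and (11) extend this bound to all regimes. □

## Appendix B: Viscosity and integral formulations

**(Proof of Proposition 2.1)**

Fix $r$ and write (4) as $q(i,x)-f(i,x)\,\partial\Psi_i/\partial x=0$, where $q$ is continuous. We first show that the viscosity property is equivalent to
$$\Psi_i(x(t))-\Psi_i(x(0))=\int_0^tq(i,x(s))\,\mathrm ds\tag{19}$$
for all $i$, all $t\ge0$, and all solutions of $x'=f(i,x)$ in $(0,1]$.

If (19) holds, differentiating at $t=0$ along the trajectory starting at an extremum of $\Psi_i-\psi$ gives the viscosity inequalities.

Conversely, let $\Psi$ be a viscosity solution. On an open interval where $f(i,\cdot)\ne0$, the function $\Psi_i-\int q/f$ is a viscosity solution of $u'=0$ or of $-u'=0$, so it is constant. This proves (19) for non-stationary trajectories, with continuity covering a start at $1$.

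At a zero $\hat x$ of $f(i,\cdot)$, let $x_n$ maximize $\Psi_i(x)-n(x-\hat x)^2$ over a compact neighborhood of $\hat x$ in $(0,1]$. Then $x_n\to\hat x$ and $n(x_n-\hat x)^2\to0$. For large $n$,
$$q(i,x_n)\le2n(x_n-\hat x)f(i,x_n)\le2Ln(x_n-\hat x)^2 .$$
Thus $q(i,\hat x)\le0$. The symmetric argument gives $q(i,\hat x)\ge0$, so (19) also holds for stationary trajectories.

Now put $\ell=h-\rho+r\mathcal M\Phi$, which is continuous and bounded above. For exponential $\sigma$, equation (3) reads
$$\Psi(\xi,r)=\mathbb E^\xi\int_0^\infty e^{-(\delta+r)s}\ell(\bar\xi_s)\,\mathrm ds.\tag{20}$$
Suppose that (20) holds, and let $w_i=\sum_{j\ne i}w_{i,j}$. Conditioning on the first switch of $\alpha$ gives
$$\Psi_i(x(t))=\int_t^\infty e^{-(\delta+r+w_i)(s-t)}\Big[\ell(i,x(s))+\sum_{j\ne i}w_{i,j}\Psi_j(x(s))\Big]\mathrm ds ,$$
and differentiation in $t$ yields (19).

Suppose that (19) holds. By (1), $\bar\xi$ stays in a compact subset of $E$ on bounded time intervals. Compensating the jumps of $\alpha$ therefore gives
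$$\Psi(\xi,r)=\int_0^te^{-(\delta+r)s}\,\mathbb E\ell(\bar\xi_s)\,\mathrm ds+e^{-(\delta+r)t}\,\mathbb E\Psi(\bar\xi_t,r).\tag{21}$$
Since $\Psi$ and $\ell$ are bounded above, (21) implies $\int_0^\infty e^{-(\delta+r)s}\mathbb E|\ell(\bar\xi_s)|\,\mathrm ds<\infty$. Because $\mathcal M\Phi-d\le\Psi(\cdot,r)\le\sup\Psi$, the same integral with $|\Psi|$ in place of $|\ell|$ is finite. The last term of (21) thus tends to zero along some sequence $t\to\infty$, which proves (20). □

**References**

[1] Arapostathis, A., Biswas, A., & Roychowdhury, P. (2021). On ergodic control problem for viscous Hamilton–Jacobi equations for weakly coupled elliptic systems. arXiv:2106.09497.

[2] Arapostathis, A., Borkar, V. S., Fernández-Gaucherand, E., Ghosh, M. K., & Marcus, S. I. (1993). Discrete-time controlled Markov processes with average cost criterion: a survey. SIAM Journal on Control and Optimization, 31, 282–344.

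[3] Bardi, M., & Cesaroni, A. (2016). Liouville properties and critical value of fully nonlinear elliptic operators. arXiv:1604.03859.

[4] Ichihara, N. (2011). Recurrence and transience of optimal feedback processes associated with Bellman equations of ergodic type. SIAM Journal on Control and Optimization, 49, 1938–1960.

[5] Jaśkiewicz, A. (2001). An approximation approach to ergodic semi-Markov control processes. Mathematical Methods of Operations Research, 54, 1–19.

[6] Kaise, H., & Sheu, S. J. (2006). On the structure of solutions of ergodic type Bellman equation related to risk-sensitive control. Annals of Probability, 34, 284–320.

[7] Lempa, J., & Saarinen, H. (2019). Ergodic control of diffusions with random intervention times. arXiv:1909.05047.

[8] Menaldi, J. L., & Robin, M. (2018). On some ergodic impulse control problems with constraint. SIAM Journal on Control and Optimization, 56, 2690–2711.

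[9] Menaldi, J. L., & Robin, M. (2019). On optimal stopping and impulse control with constraint. In Modeling, Stochastic Control, Optimization, and Applications. IMA Volumes in Mathematics and its Applications, 164. Springer, Cham.

[10] Moser, J. (1961). On Harnack's theorem for elliptic differential equations. Communications on Pure and Applied Mathematics, 14, 577–591.

[11] Palczewski, J., & Stettner, Ł. (2016). Impulse control maximising average cost per unit time: a non-uniformly ergodic case. arXiv:1606.08731.

[12] Wang, H. (2001). Some control problems with random intervention times. Advances in Applied Probability, 33, 404–422.

[13] Yin, G. G., & Zhu, C. (2009). Hybrid Switching Diffusions: Properties and Applications. Springer, New York.

[14] Yoshioka, H., & Tsujimura, M. (2021). Hamilton–Jacobi–Bellman–Isaacs equation for rational inattention in the long-run management of river environments under uncertainty. arXiv:2107.12526.

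[15] Yoshioka, H., Yaegashi, Y., & Tsujimura, M. (2020a). A random observation-based management model of population dynamics and its ecological application. arXiv:2004.04844.

[16] Yoshioka, H., Tsujimura, M., & Yaegashi, Y. (2020b). Analytical and numerical solutions to ergodic control problems arising in environmental management. arXiv:2012.14087.
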